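# A short proof of the efficiency of distributed smoothing quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression can be fitted on a distributed system by Newton steps that combine a smoothed global gradient with the smoothed Hessian of one machine. The main theorem of Jiang and Yu (2021) states that a bounded number of such steps attains the full-sample convergence rate. We give a short proof whose only concentration tool is the scalar Bernstein inequality and which uses no property of the full-sample estimator. Sub-exponential covariates are handled by one Gaussian moment calculation. The argument also gives the one-step bound, asymptotic normality and the rates of the penalized estimator. Examples show that the published one-step bound and normal limit each need a correction, which we supply.

Keywords: quantile regression, convolution smoothing, distributed estimator, sub-exponential design

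2010 MSC: 62J05, 62G20

## 1. Introduction

When a sample is stored on many machines, a gradient is cheap to transmit and a Hessian is not. A common remedy is to collect gradients from all machines and use the curvature of one machine only (Jordan et al., 2019). For quantile regression (QR; Koenker and Bassett, 1978) the loss must first be smoothed, for instance by the convolution method of Fernandes et al. (2021).

We observe $n$ independent copies of $(Y,X)$ from the model

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le 0\mid X)=\tau\in(0,1), \tag{1.1}$$

where $X\in\mathbb R^p$. The master machine holds $n_1$ of them. Jiang and Yu (2021) proposed a smoothed Newton iteration for this setting. Their main result, Theorem 3.2, says that each round multiplies the error bound by $(p\log n_1/n_1)^{1/3}$ until it reaches $\sqrt{p/n}$. The covariates need only be sub-exponential, and $p$ may be any power of $n_1$ with exponent in $(0,1)$.

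Their proof expands the gradient at the full-sample minimizer. It therefore depends on the error bound of He et al. (2020), which rests on a local restricted strong convexity theorem, and their normal limit uses a Berry–Esseen theorem from the same paper. Their Hessian lemma applies an inequality of Cai and Liu (2011) that requires exponential moments. Squares of sub-exponential covariates need not have these moments.

The closest related analyses avoid this last difficulty by assumption. Chen et al. (2019) treat another smoothed iteration through two separate uniform expansions, with either sub-Gaussian covariates or a much smaller dimension. Tan et al. (2022) assume sub-Gaussian covariates and study a nonquadratic surrogate loss. They remark that the Newton version is easier to analyze and omit its proof. For sparse models, Chen et al. (2020) and Wang and Shen (2024) use sub-Gaussian covariates and an irrepresentable condition. Chang et al. (2026) review later work.

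This raises the question of how little is needed to prove the theorem under its original tail and growth conditions. We expand at $\beta_0$, as Chen et al. (2019) and Tan et al. (2022) do. The gradient then requires only a mean and a variance, and one uniform Hessian bound remains. For that bound we truncate the projections $u^\top X_i$, following the approach to covariance estimation of Bourgain (1999) and Adamczak et al. (2010). The large projections are usually the hard part of that approach. Here they take a few lines: we average signed sums of the covariates against a Gaussian vector, a standard way to compare weak and strong moments (see Adamczak et al., 2014).

The contributions are as follows.

(1) We prove the main theorem for the whole published range of dimensions, local sample sizes and bandwidths, with sub-exponential covariates. The proof consists of identity (2.3), Lemmas 1–3 and a scalar recursion. It needs no theory of the full-sample minimizer, and no symmetrization, contraction or chaining.

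(2) The same argument proves the companion results on one step, on asymptotic normality and on the penalized rates. The first two are false in part of their published range. We give counterexamples and prove corrected statements.

Section 2 sets up the iteration. Section 3 states the main results and Section 4 their penalized versions, with theorems numbered as in Jiang and Yu (2021). Section 5 contains the examples and Section 6 a discussion. The proofs are in the Appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, $t_+=\max(t,0)$, and $e_1$ is the first coordinate vector. Constants $C,c>0$ do not depend on $n$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. All limits are taken as $n\ge n_1\to\infty$.

## 2. Smoothing quantile regression

### 2.1. Standard smoothing quantile regression

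For a kernel $K$, put $K_b(t)=K(t/b)/b$ and $\tilde K(t)=\int_{-\infty}^tK(v)\,dv$. We use the variable $\delta=\beta-\beta_0$. The empirical check loss convolved with $K_h$ has gradient

$$g(\delta)=\frac1n\sum_{i=1}^nX_i\left\{\tilde K\!\left(\frac{X_i^\top\delta-\varepsilon_i}{h}\right)-\tau\right\}.$$

The Hessian based on $m$ observations and bandwidth $b$ is

$$H_{m,b}(\delta)=\frac1m\sum_{i=1}^mK_b(X_i^\top\delta-\varepsilon_i)X_iX_i^\top .$$

Since $\tilde K$ is the integral of $K$,

$$g(\delta')-g(\delta)=\bar H(\delta,\delta')(\delta'-\delta),\qquad \bar H(\delta,\delta')=\int_0^1H_{n,h}\{\delta+t(\delta'-\delta)\}\,dt. \tag{2.1}$$

### 2.2. Smoothing quantile regression for a distributed system

Let the master hold the first $n_1$ observations, and write $H_1=H_{n_1,h_1}$. One round of the method replaces $\delta$ by

$$\delta^+=\delta-H_1(\delta)^{-1}g(\delta). \tag{2.2}$$

The other machines send only their parts of $g(\delta)$, so their number plays no role in the analysis. Applying (2.1) to the pairs $(0,\delta)$ and $(\delta,\delta^+)$ gives two classical identities for Newton-type methods:

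$$H_1(\delta)\,\delta^+=\{H_1(\delta)-\bar H(0,\delta)\}\delta-g(0), \tag{2.3}$$

$$g(\delta^+)=\{H_1(\delta)-\bar H(\delta,\delta^+)\}H_1(\delta)^{-1}g(\delta). \tag{2.4}$$

The first yields the convergence rates and the second the normal limit.

## 3. Distributed smoothing QR estimator

Let $\hat\beta^0$ be an initial estimator, which may depend on the data in any way. Let $\hat\beta_H^q=\beta_0+\delta^q$ be the result of $q$ rounds of (2.2), started at $\delta^0=\hat\beta^0-\beta_0$. We use the following conditions.

**C1.** $K$ is a bounded symmetric probability density with finite second moment. It is Lipschitz on each of finitely many intervals that partition $\mathbb R$.

**C2.** The conditional density $f=f_{\varepsilon|X}$ almost surely satisfies $0<l_1\le f(0)\le l_2$ and $|f(t)-f(0)|\le l_3|t|$ for all $t$.

**C3.** The eigenvalues of $\Sigma=E(XX^\top)$ are bounded away from zero and infinity. For a constant $\sigma$, $E\exp(|u^\top X|/\sigma)\le2$ for every unit vector $u$.

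**C4.** For a constant $\sigma'$, $E\exp\{(u^\top X/\sigma')^2\}\le2$ for every unit vector $u$.

**Remark 3.1.** C2–C4 are the conditions of Jiang and Yu (2021), with tail bounds written in the equivalent moment form. Those authors take $K$ to be smooth in their Section 2.1 and use a global Lipschitz bound in their Lemma 1. C1 asks for less, and so covers the uniform kernel. Some regularity of $K$ is necessary (Section 5.1). Their assumption $\min_{|t|\le1}K(t)>0$ is not needed.

Put $D=E\{f_{\varepsilon|X}(0)XX^\top\}$. By C2 and C3, its eigenvalues lie in $[2\mu,\Lambda/2]$ for some constants $\mu,\Lambda>0$. We begin with one round.

**Theorem 3.1.** *Assume C1–C3, $p\asymp n^{c}$ with $0<c<1$, $(p/n)^{1/2}\lesssim h\lesssim(p/n)^{1/4}$ and $h_1\to0$. Suppose that*

$$p\log^3n_1\lesssim n_1h_1,\qquad\text{or that C4 holds and }\ p\log n_1=o(n_1h_1). \tag{3.1}$$

*If $\|\hat\beta^0-\beta_0\|=O_p(a_n)$ with $a_n\to0$, then*

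$$\|\hat\beta_H^1-\beta_0\|=O_p\left(\sqrt{\frac pn}+a_n\left\{\sqrt{\frac{p\log n}{nh}}+\sqrt{\frac{p\log n_1}{n_1h_1}}+a_n+h+h_1\right\}\right). \tag{3.2}$$

Jiang and Yu mention $p\log n_1=o(n_1h_1)$ directly after their statement, and their proof uses it. Under C3 alone it is not enough: Section 5.2 shows that the order $p\log^3n_1$ in (3.1) cannot be lowered. The bandwidth in the main theorem satisfies (3.1) automatically, so that theorem needs no such condition.

**Theorem 3.2 (main theorem).** *Assume C1–C3, $n_1=n^r$ and $p\asymp n^{c}$ with $0<c<r\le1$. Let $(p/n)^{1/2}\lesssim h\lesssim(p/n)^{1/4}$ and $h_1\asymp\gamma$, where $\gamma=(p\log n_1/n_1)^{1/3}$. If $\|\hat\beta^0-\beta_0\|=O_p(\sqrt{p/n_1})$, then, uniformly in $q\ge1$,*

$$\|\hat\beta_H^q-\beta_0\|=O_p\left(\sqrt{\frac pn}+\sqrt{\frac p{n_1}}\left(\frac{p\log n_1}{n_1}\right)^{q/3}\right). \tag{3.3}$$

In particular, suppose that

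$$q\ge Q_1=\left\lceil1+\frac32\,\frac{\log(n_1/n)}{\log(p\log n_1/n_1)}\right\rceil . \tag{3.4}$$

Then $\gamma^{q-1}\le\sqrt{n_1/n}$, and the error is $O_p(\sqrt{p/n})$. The number $Q_1$ is bounded. We turn to the limiting distribution.

**Theorem 3.3.** *In Theorem 3.2, let $c<3/8$ and $h\asymp(p/n)^{2/5}$. Suppose that $q\ge Q_1$ and*

$$\sqrt{np/n_1}\;\gamma^q\to0. \tag{3.5}$$

*Then, for every nonrandom $\alpha\in\mathbb R^p\setminus\{0\}$,*

$$\frac{\sqrt n\,\alpha^\top(\hat\beta_H^q-\beta_0)}{\sqrt{\alpha^\top D^{-1}\Sigma D^{-1}\alpha}}\xrightarrow{L}\mathcal N\{0,\tau(1-\tau)\}.$$

The published version assumes C4, which is unnecessary. It omits (3.5), without which the conclusion can fail (Section 5.3). When $c<2r/5$, (3.5) follows from (3.4). In general it suffices to replace $n$ by $np$ in (3.4), so the number of rounds stays bounded.

## 4. Distributed penalized smoothing QR estimator

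The method extends to sparse models. Let $\beta_0$ have support $T$ of size $s\ge1$, and put $\ell=\log\max(n,p)$ and $\ell_1=\log\max(n_1,p)$. Given $\hat\beta_L^0=\beta_0+\delta$, the penalized step is

$$\hat\beta_L^1=\arg\min_\beta\left\{g(\delta)^\top\beta+\tfrac12(\beta-\hat\beta_L^0)^\top H_1(\delta)(\beta-\hat\beta_L^0)+\lambda_n\|\beta\|_1\right\}. \tag{4.1}$$

**Theorem 4.1.** *Assume C1–C4, $(s/n)^{1/2}\lesssim h\lesssim(\ell/n)^{1/4}$ and $\tilde\eta:=\sqrt{s\ell_1/(n_1h_1)}+h_1+\tilde a_n\to0$. For each constant $M$ there are constants $\bar C,C$ such that the following holds with probability tending to one. Whenever $\hat\beta_L^0$ has at most $Ms$ nonzero entries, $\|\hat\beta_L^0-\beta_0\|\le M\tilde a_n$ and*

$$\lambda_n\ge\bar C\left(\sqrt{\ell/n}+\tilde a_n\tilde\eta/\sqrt s\right), \tag{4.2}$$

*the minimizer (4.1) is unique, has at most $Cs$ nonzero entries, and satisfies $\|\hat\beta_L^1-\beta_0\|\le C\sqrt s\,\lambda_n$.*

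The penalty chosen by Jiang and Yu satisfies (4.2). Their proof uses the eigenvalue bounds and $\tilde\eta\to0$. It also takes $\hat\beta_L^0$ to be supported in $T$, which is stronger than our sparsity assumption. For an initial error of order $O_p(\tilde a_n)$, the constant $M$, and hence $\bar C$, is chosen according to the desired probability. Since the output is again sparse, the theorem can be iterated.

**Theorem 4.2.** *In Theorem 4.1, let $\tilde a_n=\sqrt{s\ell_1/n_1}$ and $h_1\asymp\tilde\gamma:=(s\ell_1/n_1)^{1/3}\to0$. Choose $\theta\in[\tilde\gamma,1]$. In round $q$ use $\lambda_n^q=\bar C_q(\sqrt{\ell/n}+\theta^q\sqrt{\ell_1/n_1})$, with constants $\bar C_1,\bar C_2,\dots$ chosen successively large enough. Then, for each fixed $q$, with probability tending to one every starting point allowed in Theorem 4.1 gives*

$$\|\hat\beta_L^q-\beta_0\|\lesssim\sqrt{s\ell/n}+\theta^q\sqrt{s\ell_1/n_1}. \tag{4.3}$$

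The published penalty and rate correspond to $\theta=\sqrt s\,\tilde\gamma$, with $s=o\{(n_1/\ell_1)^{2/5}\}$. The choice $\theta=\tilde\gamma$ gives a smaller bound and requires only $s\ell_1=o(n_1)$.

## 5. Examples

These examples explain where Section 3 departs from the published wording. In each, $\tau=1/2$ and $\varepsilon$ is independent of $X$. They are verified in Appendix B.

### 5.1. Example 1: an irregular kernel

Let $X$ and $\varepsilon$ be standard normal, $n_1=n^{1/2}$, $p\asymp n^{1/4}$, $h=\sqrt{p/n}$ and $h_1=\gamma$. Let $K=(1_{[-1,1]}+1_U)/3$, where $U$ is a symmetric open dense subset of $(-1,1)$ of measure one. There is an initial estimator with error $O_p(\sqrt{p/n_1})$ for which (3.3) fails at $q=1$.

### 5.2. Example 2: a small local bandwidth

Let $X=(V,Z^\top)^\top$, with $V$ standard Laplace and $Z$ an independent standard normal vector. Let $\varepsilon$ be standard normal, $K$ Gaussian, $n_1=n$, $p\asymp n^{1/2}$, $h=\sqrt{p/n}$ and $a_n=n^{-1/10}$. Whenever $p\log n=o(nh_1)$ and $nh_1=o(p\log^3n)$, there is an initial estimator with error $O_p(a_n)$ for which (3.2) fails.

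### 5.3. Example 3: too few rounds for inference

Let $X$ be standard normal, $\varepsilon$ standard Laplace and $K$ Gaussian. Take $n_1=n^{3/4}$, $p\asymp n^{1/3}$, $h=(p/n)^{2/5}$, $h_1=B\gamma$ with $B$ a large constant, and $\delta^0=\sqrt{p/n_1}\,e_1$. Then $Q_1=2$ for large $n$, but $\sqrt n\,e_1^\top(\hat\beta_H^2-\beta_0)\to\infty$ in probability.

## 6. Discussion

The convergence rate of the distributed estimator follows from two facts: the gradient is small at $\beta_0$, and both Hessians are close to $D$ near $\beta_0$. Only the second requires a uniform bound. Passing from sub-Gaussian to sub-exponential covariates costs just the short Lemma 1.

We have not treated support recovery, which is the subject of Theorems 4.3 and 4.4 of Jiang and Yu (2021). Our examples use the freedom to choose the initial estimator. They leave open whether (3.1) and (3.5) can be weakened when the iteration starts at the local QR estimator.

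## Appendix A. Proof of main results

We use two textbook facts.

*Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_m$ are independent copies of $Z$ and $E|Z|^j\le j!\,v\kappa^{j-2}/2$ for all integers $j\ge2$, then for $x>0$,

$$P\left(\Big|\frac1m\sum_{i=1}^mZ_i-EZ\Big|>\sqrt{\frac{2vx}m}+\frac{\kappa x}m\right)\le2e^{-x}.$$

*Nets* (Vershynin, 2012, Section 5.2.2). For $t\le1$, a ball or sphere of radius at most one in $\mathbb R^p$ contains a $t$-net with at most $(3/t)^p$ points. If $\mathcal U$ is a $1/4$-net of the unit sphere and $A$ is symmetric, then $\|A\|\le2\max_{u\in\mathcal U}|u^\top Au|$.

**Lemma 1.** *Assume C3 and put $L=4e\sigma\log m$. With probability tending to one as $m\to\infty$,*

$$\sup_{\|u\|=1}\sum_{i=1}^m\{(u^\top X_i)^2-L^2\}_+\le Cp\log^2m.$$

*Proof.* Let $S$ be a sum of $k$ of the $X_i$, with fixed distinct indices and fixed signs. By independence, $E\exp(|u^\top S|/\sigma)\le2^k$ for unit $u$. Hence $E(w^\top S)^{2j}\le2^k(2j)!\,(\sigma\|w\|)^{2j}$ for every $w$. Replace $w$ by an independent standard normal vector $G$. Since

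$$E\{(G^\top S)^{2j}\mid S\}=\frac{(2j)!}{2^jj!}\|S\|^{2j},\qquad E\|G\|^{2j}\le(p+2j)^j,$$

we get $E\|S\|^{2j}\le2^k\{2\sigma^2j(p+2j)\}^j$.

Take $j=\lceil k\log m\rceil\le 2k\log m$. By Markov's inequality, $\|S\|^2\le2e^2\sigma^2j(p+2j)$ except with probability $(2/m^2)^k$. There are at most $(2m)^k$ sums of length $k$. The bound therefore holds for all sums of all lengths, except with probability $\sum_{k\ge1}(4/m)^k\to0$.

On this event, let $z_1\ge\dots\ge z_m$ be the ordered values of $|u^\top X_i|$. A suitable signed sum of length $k$ has $kz_k\le u^\top S\le\|S\|$, so

$$z_k^2\le L^2+4e^2\sigma^2(p\log m)/k.$$

Summing $(z_k^2-L^2)_+$ over $k$ proves the lemma. $\square$

**Lemma 2.** *Assume C1–C3, $m\to\infty$ and $b,R\le1$. Suppose that $p\log^3m\lesssim mb$, or that C4 holds and $p\log m\lesssim mb$. With probability tending to one,*

$$\sup_{\|\delta\|\le R}\|H_{m,b}(\delta)-D\|\le C\left(\sqrt{\frac{p\log m}{mb}}+b+R\right).$$

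*Proof.* We first bracket the Hessian by finitely many matrices. Let $K^+(t)$ and $K^-(t)$ be the supremum and infimum of $K$ on $[t-m^{-2},t+m^{-2}]$. Define $H^\pm$ as $H_{m,b}$ with $K^\pm$ in place of $K$. Let $\mathcal N$ be an $m^{-4}$-net of the ball of radius $R$, and $\mathcal U$ a $1/4$-net of the unit sphere.

For large $m$ we have $b\ge1/m$. Also $P(\max_i\|X_i\|>m)\le E\|X\|^2/m\le Cp/m\to0$. Outside this event, each $\delta'$ in the ball has a neighbour $\delta\in\mathcal N$ with $\max_i|X_i^\top(\delta'-\delta)|/b\le m^{-2}$, and then

$$H^-(\delta)\preceq H_{m,b}(\delta')\preceq H^+(\delta).$$

It thus suffices to bound $|u^\top\{H^\pm(\delta)-D\}u|$ for the at most $2(27m^4)^p$ choices of $u\in\mathcal U$, $\delta\in\mathcal N$ and sign.

Fix such a choice, and put $y=X^\top\delta$ and $W=b^{-1}K^\pm\{(y-\varepsilon)/b\}$, so that $0\le W\le C/b$. The function $K^+-K^-$ is bounded, and it is at most $Cm^{-2}$ except within distance $m^{-2}$ of the finitely many break points of $K$. Since $\int f=1$ and $f(t)\le l_2+l_3|t|$,

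$$E(W\mid X)=\int K(t)f(y-bt)\,dt+O(m^{-1}+|y|)=f(0)+O(b+|y|). \tag{A.1}$$

Suppose first that $p\log^3m\lesssim mb$. Let $Z=W\min\{(u^\top X)^2,L^2\}$, with $L$ from Lemma 1. By (A.1) and C3,

$$|EZ-u^\top Du|\le C(b+R)+l_2E\{(u^\top X)^2-L^2\}_+\le C(b+R), \tag{A.2}$$

because the last expectation is at most $Ce^{-L/(2\sigma)}\le C/m$ by the Cauchy–Schwarz inequality. The same inequality, with (A.1) and C3, gives for $j\ge2$

$$EZ^j\le(C/b)^{j-1}L^{j-2}E\{(1+|y|)|u^\top X|^{j+2}\}\le j!\,C^jb^{1-j}L^{j-2}.$$

Apply Bernstein's inequality with $v=C/b$, $\kappa=CL/b$ and $x=5p\log m$. The union bound over all choices costs at most $4(27/m)^p\to0$. By Lemma 1, the sample mean of $Z$ differs from $u^\top H^\pm(\delta)u$ by at most $Cp\log^2m/(mb)$. Hence, simultaneously for all choices,

$$|u^\top\{H^\pm(\delta)-D\}u|\le C\left(\sqrt{\frac{p\log m}{mb}}+\frac{p\log^2m}{mb}+b+R\right).$$

The second term is at most a constant times the first, since $p\log^3m\lesssim mb$.

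Under C4 no truncation is needed. The variable $Z=W(u^\top X)^2$ satisfies (A.2) and $EZ^j\le j!\,C^jb^{1-j}$. We may take $\kappa=C/b$, and the second term becomes $p\log m/(mb)$, which is again dominated. $\square$

**Lemma 3.** *Under C1–C3, for nonrandom $\delta$,*

$$\|Eg(\delta)-D\delta\|\le C(\|\delta\|^2+h^2),\qquad E\|g(\delta)-Eg(\delta)\|^2\le Cp/n.$$

*Proof.* Let $F$ be the conditional distribution function of $\varepsilon$, and let $y=X^\top\delta$. C2 gives $|F(t)-\tau-f(0)t|\le l_3t^2/2$. As $K$ is symmetric,

$$E[\tilde K\{(y-\varepsilon)/h\}\mid X]=\int K(t)F(y-ht)\,dt=\tau+f(0)y+O(y^2+h^2).$$

Multiplying by $u^\top X$ for unit $u$ and taking expectations gives the first bound. Since $|\tilde K-\tau|\le1$, the second expectation is at most $E\|X\|^2/n$. $\square$

**Proof of Theorem 3.1.** Let $\eta$ be the expression in braces in (3.2), so that $\eta\to0$. Lemma 3 gives $\|g(0)\|=O_p(\sqrt{p/n})$. Given $\epsilon>0$, choose $M$ such that, with probability at least $1-\epsilon$ for large $n$,

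$$\|\delta^0\|\le Ma_n,\qquad\|g(0)\|\le(\mu M/2)\sqrt{p/n}.$$

Apply Lemma 2 with $R=Ma_n$ to $(m,b)=(n_1,h_1)$ and to $(m,b)=(n,h)$. The latter is allowed because $p\log^3n/(nh)\lesssim\sqrt{p/n}\log^3n\to0$. With probability tending to one, all matrices $H_1(\delta)$ and $\bar H(\delta,\delta')$ with arguments in the ball of radius $Ma_n$ are within $C\eta$ of $D$. In particular $\|H_1(\delta)^{-1}\|\le1/\mu$. Thus, on an event of probability at least $1-\epsilon-o(1)$, (2.3) gives

$$\|\delta^+\|\le(M/2)\sqrt{p/n}+C\eta\|\delta\|\qquad\text{for all }\|\delta\|\le Ma_n. \tag{A.3}$$

Take $\delta=\delta^0$. $\square$

**Proof of Theorem 3.2.** Here $n_1h_1/p$ grows at least as a positive power of $n$, so (3.1) holds. Work on the event of (A.3), with $a_n=\sqrt{p/n_1}\le\gamma^{3/2}$. Put

$$\omega=\sqrt{p\log n/(nh)}+h\lesssim(p/n)^{1/4}\sqrt{\log n}.$$

Then $\eta\asymp\gamma+\omega$ and $\omega^{5/2}=o(\sqrt{p/n})$.

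Since $a_n\ge\sqrt{p/n}$, (A.3) keeps every iterate in the ball of radius $Ma_n$ for large $n$. In this ball $\omega\|\delta\|\le\gamma\|\delta\|+M\omega^{5/2}$, as one sees by considering $\omega\le\gamma$ and $\omega>\gamma$. Therefore $\|\delta^{q+1}\|\le C\sqrt{p/n}+C\gamma\|\delta^q\|$, and so

$$\|\delta^q\|\le2C\sqrt{p/n}+M(C\gamma)^qa_n.$$

As $\gamma$ decays as a power of $n$, the last term is below $\sqrt{p/n}$ for all $q$ beyond some constant $q_0$. For $q\le q_0$ the factor $C^q$ is bounded. This proves (3.3). $\square$

**Proof of Theorem 3.3.** Now $\omega\lesssim(p/n)^{3/10}\sqrt{\log n}$. Since $c<3/8$, both $\omega\sqrt{p/n}$ and $h^2$ are $o(n^{-1/2})$. By (3.4), $\|\delta^q\|=O_p(\sqrt{p/n})$. Identity (2.1) and Lemma 2 with $R\asymp\sqrt{p/n}$ give

$$\|D\delta^q+g(0)-g(\delta^q)\|=\|\{D-\bar H(0,\delta^q)\}\delta^q\|=O_p(\omega\sqrt{p/n})=o_p(n^{-1/2}). \tag{A.4}$$

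On the event of (A.3), $\|g(\delta^0)\|\le Ca_n$ by (2.1), and hence $\|g(\delta^q)\|\le Ca_n(C\eta)^q$ by (2.4). We claim that this bound is $o(n^{-1/2})$. As $\eta$ decays as a power of $n$, it suffices to treat bounded $q$, for which the bound is of order $a_n\gamma^q+a_n\omega^q$. Condition (3.5) handles the first term, and also the second when $\omega\le\gamma$. If $\omega>\gamma$ and $q\ge2$, then $a_n\omega^q\le\omega^{7/2}\lesssim\omega\sqrt{p/n}$. If $q=1$, then (3.4) forces $n_1=n$, so $a_n\omega=\omega\sqrt{p/n}$. The claim follows, and $D\delta^q=-g(0)+o_p(n^{-1/2})$.

Let $u=D^{-1}\alpha/\|D^{-1}\alpha\|$. We have

$$E\{|\tilde K(-\varepsilon/h)-I(\varepsilon\le0)|\mid X\}\le\int K(t)|F(-ht)-F(0)|\,dt\le Ch.$$

So $\sqrt n\,u^\top g(0)$ differs from $n^{-1/2}\sum_iu^\top X_i\{I(\varepsilon_i\le0)-\tau\}$ by a term with variance $O(h)$ and, by Lemma 3, mean $O(\sqrt n\,h^2)$. Both tend to zero. The summands are centred, have bounded fourth moments, and have variance $\tau(1-\tau)u^\top\Sigma u$, which is bounded away from zero. Lyapunov's central limit theorem completes the proof. $\square$

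**Proof of Theorem 4.1.** Put $A=(1+2\Lambda/\mu)^2$ and $k=\lceil(A+M+2)s\rceil$. The vector $\delta=\hat\beta_L^0-\beta_0$ has at most $k$ nonzero entries.

*Stochastic bounds.* In the C4 case of Lemma 2, take $(m,b,R)=(n_1,h_1,M\tilde a_n)$ and place the two nets on each of the at most $p^{2k}$ coordinate subspaces of dimension $\min(2k,p)$. Use the event $\max_i\|X_i\|\le mp$, the mesh $1/(m^4p)$ for $\mathcal N$, and $x=Ck\ell_1$. The proof is otherwise unchanged. It shows that, uniformly in $\delta$, every principal submatrix of $H_1(\delta)-D$ of order at most $2k$ has norm at most $C\tilde\eta$. The corresponding submatrices of $H:=H_1(\delta)$ thus have eigenvalues in $[\mu,\Lambda]$.

For the gradient, use such nets with mesh $(np)^{-4}$ for $\mathcal N$. The summands of $u^\top g(\delta)$ are bounded by $|u^\top X_i|$, so Bernstein's inequality applies with constant $v,\kappa$ and $x=Ck\ell$. Here $x=o(n)$, because $\ell/n\le\ell_1/n_1$. On the event $\max_{i\le n}\|X_i\|\le np$, the map $g(\delta)-D\delta$ has Lipschitz constant at most $C(np)^2/h$, so rounding $\delta$ costs $O(n^{-3/2})$. With Lemma 3 we obtain $\|\{g(\delta)-D\delta\}_J\|\le C(\sqrt{s\ell/n}+\tilde a_n^2)$, uniformly in $\delta$ and $|J|\le k$.

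Write $z=g(\delta)-H\delta$ and $\lambda=\lambda_n$. For $\bar C$ large, these bounds give

$$\|z_J\|\le C(\sqrt{s\ell/n}+\tilde a_n\tilde\eta)\le\lambda\sqrt s\qquad(|J|\le k). \tag{A.5}$$

*The minimizer.* We count active coordinates through the optimality conditions, as is usual for the Lasso (Zhang and Huang, 2008; Foucart, 2022). Up to a constant, the objective in $w=\beta-\beta_0$ is

$$z^\top w+\tfrac12w^\top Hw+\lambda\|\beta_0+w\|_1.$$

Let $w$ minimize it subject to $|S|\le k$, where $S=T\cup\operatorname{supp}(w)$. This minimum exists by strong convexity on each of finitely many subspaces. Optimality on $S$ gives $|(z+Hw)_j|\le\lambda$ on $T$ and $(z+Hw)_j=-\lambda\operatorname{sign}(w_j)$ on $S\setminus T$. Hence

$$\mu\|w\|^2\le w^\top Hw\le\|z_S\|\|w\|+\lambda\|w_T\|_1\le2\lambda\sqrt s\,\|w\|.$$

So $\|w\|\le2\lambda\sqrt s/\mu$, and $\|(z+Hw)_J\|^2\le As\lambda^2$ whenever $|J|\le k$. As $k>As$, the set $E=\{j:|(z+Hw)_j|\ge\lambda\}$ has at most $As$ elements.

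Since $S\subseteq T\cup E$ and $|T\cup E|<k$, any one coordinate of $w$ can be varied without violating the constraint. The optimality conditions therefore hold in every coordinate, and $w$ is a global minimizer by convexity. Any other minimizer $w'$ has $Hw'=Hw$, since otherwise the midpoint would be better. Its optimality conditions then place its support in $T\cup E$, on which $H$ is positive definite. Thus $w'=w$. $\square$

**Proof of Theorem 4.2.** Use induction on $q$. In round $q$, apply Theorem 4.1 with a suitable $M$ and with $\tilde a_n$ replaced by $\sqrt{s\ell/n}+\theta^{q-1}\sqrt{s\ell_1/n_1}\le2\tilde\gamma^{3/2}$. Then $\tilde\eta\lesssim\tilde\gamma\le\theta\le1$, so $\lambda_n^q$ satisfies (4.2) when $\bar C_q$ is large. This gives (4.3), together with the sparsity needed for the next round. $\square$

## Appendix B. Verification of the examples

**Example 1.** Put $a=\sqrt{p/n_1}$. The set $[-1,1]\setminus U$ is closed and nowhere dense. Almost surely, the vectors $\delta$ for which no $(X_i^\top\delta-\varepsilon_i)/h_1$ lies in this set form an open dense set. Let $\delta^0$ be its first rational point, in a fixed enumeration, within $n^{-2}$ of $ae_1$.

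Then $H_1(\delta^0)$ is $4/3$ times the matrix built from the uniform kernel, so it equals $4D/3+o_p(1)$ by Lemma 2. The proof of Lemma 3 does not use the Lipschitz clause of C1, and $g$ has Lipschitz constant $O_p(p/h)$. Hence $g(\delta^0)=aDe_1+o_p(a)$ and $\delta^1=ae_1/4+o_p(a)$. The bound (3.3) would give $\delta^1=o_p(a)$.

**Example 2.** Write $a=a_n$, $t=(\log n)/10$ and $\eta_1=\sqrt{p\log n/(nh_1)}$. Then $\eta_1\to0$ and $\eta_1\log n\to\infty$, and (3.2) asserts that $\delta^1=O_p(a\eta_1)$.

Each index belongs to $\mathcal A=\{i:V_i>t,\ |\varepsilon_i-aV_i|\le a^2\}$ with probability of order $n^{-3/10}$. With probability tending to one, we may let $J$ consist of the first $\lfloor p/2\rfloor$ elements of $\mathcal A$. The vectors $Z_i$, $i\in J$, are the rows of a standard Gaussian matrix. Its smallest singular value exceeds $\sqrt p/4$ with probability tending to one (Vershynin, 2012, Corollary 5.35). So the minimum-norm solution of $Z_i^\top w=\varepsilon_i-aV_i$, $i\in J$, is $O_p(a^2)$. Take $\delta^0=(a,w^\top)^\top$, which makes the residuals on $J$ vanish.

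By (2.1) and Lemmas 2 and 3, $g(\delta^0)=aDe_1+O_p(a\eta_1)$. If (3.2) held, then $u=(\delta^0-\delta^1)/a$ would satisfy $u=e_1+O_p(\eta_1)$ and

$$u^\top H_1(\delta^0)u=u^\top g(\delta^0)/a=D_{11}+O_p(\eta_1). \tag{B.1}$$

Let $H'$ and $H''$ be the parts of $H_1(\delta^0)$ contributed by $i\notin\mathcal A$ and by $i\in J$. Condition on $\mathcal A$ and its observations. Then $\delta^0$ is fixed, and the other observations are independent, each conditioned on an event of probability $1-O(n^{-3/10})$. The vector $H'e_1$ has conditional total variance $O\{p/(nh_1)\}$. By (A.1), the boundedness of $f$ and the Cauchy–Schwarz inequality, its conditional mean is $De_1+O_p\{a+h_1+P(V>t)^{1/2}\}$. Thus $H'e_1=De_1+O_p(\eta_1)$. Since $H'\succeq0$,

$$u^\top H'u\ge2u^\top H'e_1-e_1^\top H'e_1=D_{11}+O_p(\eta_1).$$

The average $\bar X$ of the $X_i$ over $J$ has first coordinate above $t$, and its other coordinates have norm $O_p(1)$. So, with probability tending to one,

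$$u^\top H''u\ge\frac{K(0)|J|}{nh_1}(u^\top\bar X)^2\ge c\,\eta_1^2\log n.$$

As $H_1(\delta^0)\succeq H'+H''$ and $\eta_1\log n\to\infty$, this contradicts (B.1).

**Example 3.** Here $D=I/2$, $a=\sqrt{p/n_1}\asymp n^{-5/24}$, $\gamma\asymp n^{-5/36}(\log n)^{1/3}$ and $\omega\asymp n^{-1/5}\sqrt{\log n}$. In particular $a+\omega=o(\gamma)$, and $Q_1=\lceil1.9+o(1)\rceil=2$.

Since $f$ is Lipschitz, the first equality in (A.1) gives

$$E(W\mid X)=(1-\nu b)/2+O(b^2+m^{-1}+|y|),\qquad\nu=\sqrt{2/\pi}.$$

With this centring, the proof of Lemma 2 shows that, uniformly on $\|\delta\|\le Ma$,

$$\|H_1(\delta)-(1-\nu h_1)I/2\|\le\{CB^{-3/2}+o(1)\}h_1,$$

where $C$ does not depend on $B$. Lemma 2 also gives $\bar H=I/2+o_p(h_1)$ uniformly on this ball. For large $B$, (2.4) therefore yields, with probability tending to one,

$$g(\delta^2)=\nu^2h_1^2(I+E_1)(I+E_0)g(\delta^0),\qquad\|E_0\|,\|E_1\|\le1/4.$$

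The matrix product is within $9/16$ of $I$, and $g(\delta^0)=ae_1/2+o_p(a)$ by Lemma 3. Hence $e_1^\top g(\delta^2)\ge c\,n^{-35/72}$ with probability tending to one. Equation (A.4) did not use (3.5), and $e_1^\top g(0)=O_p(n^{-1/2})$. Since $35/72<1/2$, it follows that $\sqrt n\,e_1^\top\delta^2\to\infty$ in probability.
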